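# Tensor Ring Completion at Large Order, Rank and Mode Size: Mutual Information and an All-or-Nothing Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the Bayes-optimal performance of tensor ring (TR) completion when the order $d$, the ranks and the mode sizes grow proportionally. This is the limit in which Li, Lan and Wang derived their TeG-AMP algorithm. The core entries are i.i.d. from a centered sub-Gaussian prior with finite support or positive information dimension. Uniformly sampled entries are observed through any identifiable channel whose Kullback–Leibler divergence is at most quadratic in the input difference.

We prove a formula for the leading order of the mutual information, and we show that the normalized minimum mean-squared error drops from 1 to 0 at a single sample size. For equal ranks $r$, equal mode sizes $N$ and a prior with a density, that size is $dNr^2\log d/(2I)$, where $I$ is the mutual information between one entry and its observation. In this case an entry is not asymptotically Gaussian, and under additive Gaussian noise the threshold exceeds the Gaussian prediction by a constant factor. The results are information-theoretic: our estimator takes exponential time.

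## 1 Introduction

### 1.1 Motivations

Tensors of high order occur in imaging, model compression and many-body physics, where they can be stored only in factorized form. The TR format (Zhao et al. 2016) describes $N^d$ entries by $dNr^2$ parameters. Tensor completion asks for all the entries, given noisy versions of a few.

Li, Lan and Wang (2025) posed TR completion as a Bayesian problem with a separable prior and a general output channel. Their tensor generalized approximate message passing (TeG-AMP) algorithm is meant to approximate the minimum mean-squared error (MMSE) estimator. Its derivation lets the order, the ranks and the mode sizes tend to infinity at fixed ratios. They did not determine the MMSE in this limit, or the number of samples that makes it small. We determine both.

### 1.2 Related Works

For TR completion, Huang, Liu and Zhu (2019) proved that a convex program succeeds with about $N^{\lceil d/2\rceil}r^2$ samples, up to logarithms. This is exponential in $d$.

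Exact Bayesian limits are known for generalized linear models (Barbier et al. 2019) and for fully observed spiked tensors of fixed order and rank (Lesieur et al. 2017). Kadmon and Ganguli (2018) gave a mean-field theory of tensor AMP. Cheng et al. (2026) proved state evolution for multilinear models that include rings, with fixed order and ranks, full observation and Gaussian noise. Cavaliere et al. (2025) treated sparsely sampled tensors of large CP rank by the replica method.

All-or-nothing transitions are known in sparse regression (Reeves, Xu and Zadik 2019) and sparse tensor PCA (Niles-Weed and Zadik 2020). The idea that products of many unknowns form a capacity-achieving code goes back to Sourlas (1989). The optimization over subsets in our formula, and the use of one likelihood test per subset, come from multiple-access channels (Ahlswede 1973) and support recovery (Scarlett and Cevher 2017). Information dimension (Rényi 1959) has a similar role in compressed sensing (Wu and Verdú 2010).

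Non-Gaussian limits at depth proportional to width were found by Hanin and Nica (2020) and, for matrix product states, by Lami, De Nardis and Turkeshi (2024). Pisier (2014, Lemma 1.12) showed that if a quantum expander and a second tuple have a mixed transfer matrix of nearly maximal norm, then they are close up to rotations. The first two steps of our Appendix E adapt his argument.

### 1.3 Main Contributions

Under assumptions (A1)–(A3) of Section 2, we prove the following.

1) The mutual information between the cores and the data is given, to leading order, by a formula that involves a single tensor entry. The ranks and mode sizes may vary around the ring within bounded ratios.

2) The MMSE tends to 1 below an explicit sample size $m^*$ and to 0 above it. Above $m^*$, almost all cores are recovered up to rotations. To our knowledge, no sharp threshold was previously known in this limit, even for Gaussian cores and noise.

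3) For equal ranks and mode sizes, treating an entry as Gaussian gives the correct threshold if $d/r\to0$. If $d/r\to\tau>0$ and the noise is additive Gaussian, it gives a threshold that is too small.

## 2 Background and Problem Formulation

### 2.1 Tensor Ring Model

A ring $Z$ has one core $Z_i$ at each site $i\in[d]$. The core consists of slices $Z_i(x)\in\mathbb R^{r_i\times r_{i+1}}$ for $x\in[N_i]$, where $r_{d+1}=r_1$. For $\mathbf x=(x_1,\dots,x_d)$, put
$$u_{\mathbf x}=\mathrm{Tr}\big(Z_1(x_1)\cdots Z_d(x_d)\big),\qquad Z_{\mathbf x}=(Z_1(x_1),\dots,Z_d(x_d)).$$
Each entry of $Z_i(x)$ equals $(r_ir_{i+1})^{-1/4}z$, and the *standardized entries* $z$ are i.i.d. from a prior $\pi$. The parameter counts are $P_i=N_ir_ir_{i+1}$, $P_A=\sum_{i\in A}P_i$ and $P=P_{[d]}$.

### 2.2 Problem Formulation

The data are $\mathcal V_m=(\mathbf x^j,v_j)_{j\le m}$. The indices $\mathbf x^j$ are independent and uniform, and each $v_j$ is drawn independently from a channel $W_a$ with input $a=u_{\mathbf x^j}$. We let $d\to\infty$ with $\pi$ and $W$ fixed, and assume the following.

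**(A1)** For a constant $\Lambda$ and all $i,j$, we have $r_i\le\Lambda r_j$, $N_i\le\Lambda N_j$ and $d/\Lambda\le r_i,N_i\le d^\Lambda$.

**(A2)** The prior is sub-Gaussian, with mean 0 and variance 1, and one of two cases holds.
- It has finite support. Then $h$ denotes its entropy.
- It has information dimension $\gamma>0$, meaning $H(\lfloor z/\Delta\rfloor)\sim\gamma\log(1/\Delta)$ as $\Delta\to0$. Then $h=\frac\gamma2\log d$.

**(A3)** For a constant $L$, we have $\mathrm{KL}(W_a\|W_b)\le L(a-b)^2$. Also $W_a\ne W_b$ for $a\ne b$.

Assumption (A1) includes the proportional limit. A sub-Gaussian prior with a density has $\gamma=1$, and a Bernoulli–Gaussian prior has $\gamma$ equal to its nonzero fraction. Assumption (A3) covers Gaussian and Laplace noise, as well as probit and logistic observations.

For a fresh uniform index $\mathbf x$ we have $\mathbb Eu_{\mathbf x}^2=1$. We study
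$$\mathrm{MMSE}(m)=\mathbb E\big(u_{\mathbf x}-\mathbb E[u_{\mathbf x}\mid\mathcal V_m,\mathbf x]\big)^2\in[0,1].$$

The answer is expressed through the *single-entry model*. Draw independent slices $G=(G_1,\dots,G_d)$ from the prior, put $u=\mathrm{Tr}(G_1\cdots G_d)$, and draw $v\sim W_u$. For $A\subseteq[d]$, define
$$I_A=I(G_A;v\mid G_{A^c}).$$
In particular, $I_{[d]}=I(u;v)$ and $I_\emptyset=0$.

**Notation.** Write $r=\min r_i$ and $N=\min N_i$. The operator $\mathbb E_A$ integrates out $G_A$, while $\mathbb E_{\mathbf x}$ averages over $\mathbf x$ with the cores fixed. The variable $g$ is standard normal, and $\mathrm{He}_k$ are the monic Hermite polynomials. For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the Frobenius product. The positive constants $c,C$ do not depend on $d$.

## 3 Bayes-Optimal Tensor Ring Inference

### 3.1 Mutual Information and MMSE

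**Theorem 3.1.** *Assume (A1)–(A3), and put*
$$m^*=\max_{\emptyset\ne A\subseteq[d]}\frac{hP_A}{I_A}.$$
*Then $m^*$ is of order $hP$, and the following hold for every fixed $\varepsilon>0$.*

*(a) If $m=O(hP)$, then*
$$I(Z;\mathcal V_m)=\min_{A\subseteq[d]}\{hP_{A^c}+mI_A\}+o(hP).$$

*(b) If $m\le(1-\varepsilon)m^*$, then $\mathrm{MMSE}(m)\to1$.*

*(c) If $m\ge(1+\varepsilon)m^*$, then $\mathrm{MMSE}(m)\to0$. Moreover, let $Z'$ be a posterior sample. With probability $1-o(1)$, all but $o(d)$ sites $i$ have orthogonal matrices $O_i,O_i'$ such that*
$$\sum_x\|Z_i'(x)-O_iZ_i(x)O_i'\|_F^2\le o(1)\sum_x\|Z_i(x)\|_F^2.$$

**Remark (Differences).** In a random code, distinct codewords are independent. Distinct rings can be strongly dependent even when their entries are uncorrelated. For example, flipping the signs of slices preserves every $|u_{\mathbf x}|$. We therefore have to control nonlinear dependence between two rings, and to bound its prior probability with the exact exponent.

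The next subsections give the steps of the proof. The lemmas are proved in Appendices A–F and the theorem in Appendix G.

### 3.2 The Single-Entry Model

Set $\Delta=(d\log d)^{-1/2}$. The *cell* of a collection of standardized entries is the cube of the grid of mesh $\Delta$ that contains it.

**Lemma 3.2.**

*(i) Each moment of $u$ is bounded, and $c\le I_A\le C$ for all $A\neq\emptyset$.*

*(ii) For every $\varphi$, we have $\mathrm{Var}\big(\mathbb E_{\mathbf x}\varphi(Z_{\mathbf x})\big)\le\mathrm{Var}(\varphi(G))/N$.*

*(iii) For every $\theta>0$ there is a randomized map $v\mapsto y$ into a finite set $\mathcal Y$, independent of $d$, with $I(u;v\mid y)\le\theta$. The functions $w_y(u)=\mathbb P(y\mid u)$ are Lipschitz and at least some $w_*>0$. The quantities $\tilde I_A=I(G_A;y\mid G_{A^c})$ satisfy $I_A-\theta\le\tilde I_A\le I_A$.*

*(iv) The cell of $p\ge cd^3$ entries has entropy $(1+o(1))hp$. With probability $1-o(1/d)$, its prior mass is $e^{-(1+o(1))hp}$. If $u^\circ$ is obtained from $u$ by redrawing any set of slices from the prior conditioned on their cells, then $\mathbb E(u-u^\circ)^2\le1/\log d$.*

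### 3.3 Window Approximation

A *window* $J$ is an interval of between 3 and $d/\log d$ sites. Its interior $J^\circ$ omits the two end sites. We expand a function of $u$ in products of matrix-valued features over $J^\circ$.

Let $\lambda$ be a partition of the integer $k=|\lambda|$, and let $\rho_\lambda$ be the corresponding real orthogonal irreducible representation of the symmetric group $\mathfrak S_k$. For a matrix $M$, define a block matrix $F^\lambda(M)$. Its block at the row set $\{a_1<\dots<a_k\}$ and the column set $\{b_1<\dots<b_k\}$ is
$$\sum_{\sigma\in\mathfrak S_k}\rho_\lambda(\sigma)\prod_{j=1}^kM[a_{\sigma(j)},b_j].$$
Thus $F^{(1)}(M)=M$. We also set $F^\emptyset=1$.

**Lemma 3.3.** *Fix $\eta>0$ and a Lipschitz function $f$ with $|f|\le1$. There is $k_0$ such that, for large $d$ and every window $J$,*
$$f(u)=\mathbb E_Jf(u)+\psi_J+e_J,\qquad \psi_J=\sum_{1\le|\lambda|\le k_0}\mathrm{Tr}\Big(U_\lambda\prod_{i\in J^\circ}F^\lambda(G_i)\Big),\tag{1}$$
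*with $\mathbb Ee_J^2\le\eta^2$ and $\mathbb Ee_J^4=O(1)$. The matrices $U_\lambda$ depend only on the slices outside $J^\circ$. If $a,b$ are the end sites of $J$, then $\|U_\lambda\|_F\le d^{O(1)}(\|G_a\|\|G_b\|)^{|\lambda|}$.*

The next lemma says that hiding closely spaced windows is almost the same as also hiding everything between them.

**Lemma 3.4.** *Fix $K\ge4$ and $f$ as above. Let $B$ be a nonempty union of at most $K$ disjoint windows. Let $A$ consist of $B$ and all gaps between consecutive windows that have length at most $d/\sqrt K$. Then*
$$\mathbb E\big(\mathbb E_Bf(u)-\mathbb E_Af(u)\big)^2\le CK^{-1/2}+o(1),$$
*where $C$ depends only on $\Lambda$ and $\pi$.*

### 3.4 Locked Cores

Put
$$\beta=d^{-1/2}\log^2d,\qquad\delta=d^{-1}\log^{10}d,\qquad S_i=\{1,\dots,\lceil N_i/\log d\rceil\}.$$
For an $n\times n'$ matrix $M$, write $\hat M=(nn')^{-1/4}M$. In every dimension, $\omega$ denotes the identity matrix scaled to unit Frobenius norm and viewed as a vector.

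Fix $k_0$ and a large constant $C_0$. A core $Z_i$ is *good* if the following hold.

- **(G1)** Every slice has $\|Z_i(x)\|\le C_0$ and $\big|\|\hat Z_i(x)\|_F^2-1\big|\le\beta^2$.
- **(G2)** For $1\le|\lambda|\le k_0$, the matrices $F_x=F^\lambda(Z_i(x))$ satisfy $\|\mathrm{avg}\,F_x\|\le\beta$ and $\|\mathrm{avg}\,F_x\otimes F_x-\omega\omega^T\|\le\beta$. This is required for averages over $[N_i]$ and over $S_i$.
- **(G3)** The cell of the slices outside $S_i$ has mass at most $e^{-(1-o(1))hP_i}$, where the $o(1)$ is the fixed sequence supplied by Lemma 3.2(iv).

For two cores at site $i$, define the transfer matrices
$$T_i^{\lambda\mu}=\frac1{N_i}\sum_xF^\lambda(Z_i(x))\otimes F^\mu(Z'_i(x)).$$
The cores are *locked* if $\|T_i^{\lambda\mu}\|>1-\delta$ for some $\lambda,\mu$ with $1\le|\lambda|,|\mu|\le k_0$. This relation is symmetric.

**Lemma 3.5.** *With probability $1-o(1)$, all cores are good. Any two good cores satisfy $\|T_i^{\lambda\mu}\|\le1+C\beta^2$ for $1\le|\lambda|,|\mu|\le k_0$. Uniformly over good $Z_i$, a core $Z_i'$ drawn from the prior is good and locked to $Z_i$ with probability at most $e^{-(1-o(1))hP_i}$.*

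Consequently, for good cores, a product of transfer matrices that includes at least $d/\log^3d$ unlocked sites satisfies
$$\Big\|\prod_iT_i^{\lambda\mu}\Big\|\le(1+C\beta^2)^d(1-\delta)^{d/\log^3d}\le\exp(C\log^4d-\log^7d).\tag{2}$$
This is smaller than every fixed power of $1/d$.

### 3.5 Decoupling and List Decoding

Fix $\theta>0$, the finite channel of Lemma 3.2(iii), and $K\ge4$. Cut the ring into $K$ nearly equal *arcs*, and cut each arc into $\lceil\log d\rceil$ nearly equal windows. A set $B$ is *admissible* if it is a union of such windows from distinct arcs. A window is *free* for $(Z,Z')$ if its interior contains at least $d/\log^3d$ unlocked sites. Define the likelihood ratio
$$\Theta_B(y,G)=\frac{w_y(u)}{\mathbb E_Bw_y(u)}.$$

**Lemma 3.6.** *There are $k_0$ and a set $\mathcal G$ of rings with good cores, of prior probability $1-o(1)$, with the following property. If $Z,Z'\in\mathcal G$ and all windows of an admissible set $B$ are free, then*
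$$\mathbb E_{\mathbf x}\sum_yw_y(u_{\mathbf x})\,\Theta_B(y,Z'_{\mathbf x})\le1+\theta.$$

So a false candidate is unlikely under the prior where it is locked, and unlikely to pass the likelihood test where it is free. The balance between the two is
$$\Psi(m)=\max_{A\subseteq[d]}\{hP_A-mI_A\}\ge0,$$
which vanishes for $m\ge m^*$.

**Lemma 3.7.** *Fix $\theta>0$ and let $m$ be of order $hP$. From $\mathcal V_m$ and independent randomness one can produce a list of rings such that, with probability $1-o(1)$:*

*(i) it has at most $\exp(\Psi(m)+3\theta hP+4\theta m)$ members;*

*(ii) it contains a ring $Z^\circ$ that lies in the cell of $Z$ and has $\mathbb E_{\mathbf x}(u_{\mathbf x}-u^\circ_{\mathbf x})^2=o(1)$.*

*The marginal law of $Z^\circ$ is the prior.*

## 4 Discussions & Extension

The results of this section are proved in Appendix H.

### 4.1 Homogeneous Rings

**Corollary 4.1.** *Assume (A1)–(A3), with $r_i=r$ and $N_i=N$ for all $i$. Then*
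$$m^*=\frac{h\,dNr^2}{I(u;v)},$$
*and $I(Z;\mathcal V_m)=\min\{hP,\ mI(u;v)\}+o(hP)$ for $m=O(hP)$. Furthermore:*

*(i) If $d/r\to0$, then $I(u;v)$ converges to its value for a standard normal input.*

*(ii) If $d/r\to\tau>0$, then $\mathbb Eu^4\to e^{2\tau}+2e^{-\tau}>3$. For the channel $v=u+g/\sqrt{\mathrm{snr}}$, we have $\limsup I(u;v)<\frac12\log(1+\mathrm{snr})$.*

For Gaussian cores and noise, the threshold is therefore asymptotic to $dNr^2\log d/\log(1+\mathrm{snr})$ in case (i), and larger by a constant factor in case (ii). Case (ii) is the limit used to derive TeG-AMP. In that limit, the Gaussian approximation of an entry is already inexact when all messages equal the prior.

### 4.2 Inhomogeneous Rings

The maximum over subsets cannot be dropped. When $d$ is proportional to $r$, half of the ring carries information about the magnitude of an entry.

**Proposition 4.2.** *Take a prior satisfying (A2), additive Gaussian noise, and equal ranks with $d/r\to\tau>0$. There are mode sizes satisfying (A1) for which $m^*\ge(1+c)\,hP/I(u;v)$ for large $d$.*

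### 4.3 Efficient Algorithms

Theorem 3.1 is unlikely to have an efficient version that covers all channels. The reason is the link between tensor completion and parity problems (Barak and Moitra 2016).

**Proposition 4.3.** *Assume (A1), with even mode sizes and a Gaussian or Rademacher prior. Let $v=\pm u+g$, where the sign is negative with probability $\nu\in(0,\frac12)$. Suppose a polynomial-time algorithm has mean-squared error at most $1-c$ from polynomially many samples. Then learning parity with noise rate $\nu$ in dimension $d$ can be solved in polynomial time with constant success probability.*

## 5 Conclusions

Under (A1)–(A3), TR completion has an all-or-nothing transition. Each parameter costs $h$ nats, and each sample supplies $I_A$ nats about the cores in $A$ once the others are known. Completion is possible when the supply exceeds the cost for every $A$. If it falls short by a constant fraction for some $A$, no estimator asymptotically improves on predicting zero.

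### Limitations and Future Works

Our estimator takes exponential time, and we do not analyze the TeG-AMP iteration itself. Fixed order, bounded mode size, $d\gg r$ and noiseless observations lie outside our assumptions. The width of the transition remains open, as does the number of samples that efficient algorithms need in this limit under Gaussian noise.

## References

Ahlswede, R. 1973. Multi-way communication channels. *Proc. 2nd Int. Symp. Information Theory.*

Barak, B.; Moitra, A. 2016. Noisy tensor completion via the sum-of-squares hierarchy. *COLT.*

Barbier, J.; Krzakala, F.; Macris, N.; Miolane, L.; Zdeborová, L. 2019. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS* 116.

Cavaliere, A. G.; Nagasawa, R.; Yokoi, S.; Obuchi, T.; Yoshino, H. 2025. Graphical model for factorization and completion of relatively high rank tensors by sparse sampling. arXiv:2510.17886.

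Cheng, B.; Chen, Z.; Zuo, W.; Cheng, L.; Lam, E. Y.; Wu, Y.-C. 2026. Rigorous state evolution for general-core asymmetric multilinear AMP. arXiv:2612.32051.

Devroye, L.; Lugosi, G. 2001. *Combinatorial Methods in Density Estimation.* Springer.

Goldreich, O.; Levin, L. 1989. A hard-core predicate for all one-way functions. *STOC.*

Hanin, B.; Nica, M. 2020. Products of many large random matrices and gradients in deep neural networks. *Comm. Math. Phys.* 376.

Huang, H.; Liu, Y.; Zhu, C. 2019. Provable tensor ring completion. arXiv:1903.03315.

Kadmon, J.; Ganguli, S. 2018. Statistical mechanics of low-rank tensor decomposition. arXiv:1810.10065.

Lami, G.; De Nardis, J.; Turkeshi, X. 2024. Anticoncentration and state design of random tensor networks. arXiv:2409.13023.

Lesieur, T.; Miolane, L.; Lelarge, M.; Krzakala, F.; Zdeborová, L. 2017. Statistical and computational phase transitions in spiked tensor estimation. arXiv:1701.08010.

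Li, Y.; Lan, G.; Wang, X. 2025. Tensor generalized approximate message passing. arXiv:2504.00008.

Niles-Weed, J.; Zadik, I. 2020. The all-or-nothing phenomenon in sparse tensor PCA. *NeurIPS.*

Pisier, G. 2014. Quantum expanders and geometry of operator spaces. *J. Eur. Math. Soc.* 16. arXiv:1209.2059.

Reeves, G.; Xu, J.; Zadik, I. 2019. The all-or-nothing phenomenon in sparse linear regression. *COLT.*

Rényi, A. 1959. On the dimension and entropy of probability distributions. *Acta Math. Acad. Sci. Hungar.* 10.

Scarlett, J.; Cevher, V. 2017. Limits on support recovery with probabilistic models: an information-theoretic framework. *IEEE Trans. Inf. Theory* 63.

Sourlas, N. 1989. Spin-glass models as error-correcting codes. *Nature* 339.

Tropp, J. A. 2012. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Vershynin, R. 2018. *High-Dimensional Probability.* Cambridge University Press.

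Wu, Y.; Verdú, S. 2010. Rényi information dimension: fundamental limits of almost lossless analog compression. *IEEE Trans. Inf. Theory* 56.

Zhao, Q.; Zhou, G.; Xie, S.; Zhang, L.; Cichocki, A. 2016. Tensor ring decomposition. arXiv:1606.05535.

## A Derivation of the Moment Expansion

Take $\ell\le d$ consecutive sites and relabel them $1,\dots,\ell$. For a fixed nonzero matrix $R$, let
$$u=\mathrm{Tr}(G_1\cdots G_\ell R),\qquad s^2=\mathbb Eu^2=\|R\|_F^2/\sqrt{r_1r_{\ell+1}}.$$
Let $D$ be the coordinate projection of a $k$-fold tensor power onto tuples of distinct indices. Define
$$u^{[k]}=\mathrm{Tr}\big(G_1^{\otimes k}DG_2^{\otimes k}D\cdots DG_\ell^{\otimes k}R^{\otimes k}\big),$$
so that $u^{[1]}=u$.

**Result.** *For fixed $k_1,\dots,k_p$ with sum $q$, uniformly in $R$ and $3\le\ell\le d$,*
$$s^{-q}\,\mathbb E\prod_ju^{[k_j]}=\mathbb E\prod_j\mathrm{He}_{k_j}(g)+O(\ell/r).\tag{3}$$

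*Proof.* The moment–cumulant formula gives
$$\mathbb E\,G_i^{\otimes q}=(r_ir_{i+1})^{-q/4}\sum_\sigma\kappa(\sigma)\,\mathbf 1_\sigma\mathbf 1_\sigma^T.$$
Here $\sigma$ runs over the set partitions of $[q]$ without singletons. The vector $\mathbf 1_\sigma$ indicates the tuples that are constant on blocks. The number $\kappa(\sigma)$ is the product of the cumulants of $\pi$ over the blocks, and it equals 1 for a perfect matching. A moment is therefore a sum over sequences $(\sigma_1,\dots,\sigma_\ell)$ of products of cumulants and bond weights.

Without the projections $D$, the bond between sites $i-1$ and $i$ has weight $r_i^{|\sigma_{i-1}\vee\sigma_i|-q/2}$, where $|\cdot|$ counts blocks. This weight is 1 if both partitions are the same perfect matching. Otherwise call the bond a *defect*. A defect has weight at most $r^{-1}$ for even $q$, and at most $r^{-1/2}$ for odd $q$.

The sequence is constant between defects. Given the positions of $t$ defects, the sum of $\prod_i|\kappa(\sigma_i)|$ is thus at most $C^{t+1}$. For even $q$, the sequences with at least $t_0$ defects have total absolute weight at most
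$$\sum_{t\ge t_0}\binom{\ell+1}{t}C^{t+1}r^{-t}=O\big((\ell/r)^{t_0}\big),\tag{4}$$
because $\ell=O(r)$. For odd $q$ every bond is a defect, and the total is $O(1/r)$.

The bond through $R$ has weight $(r_1r_{\ell+1})^{-q/4}\mathbf 1_{\sigma_\ell}^TR^{\otimes q}\mathbf 1_{\sigma_1}$. This equals $s^q$ for two equal perfect matchings, and it is always at most $s^q$ in absolute value. To see the latter, note that every summation index occurs in at least two factors. Sum the indices one at a time, using $\sum_a\prod_t|f_t(a)|\le\prod_t\|f_t\|_2$.

Inserting the projections $D$ can only decrease the inner bond weights. At a bond that is not a defect, the weight becomes 0 if the matching pairs two positions belonging to the same factor $u^{[k_j]}$. Otherwise it becomes $1-O(1/r)$. The number of matchings with no such pair is $\mathbb E\prod_j\mathrm{He}_{k_j}(g)$, which proves (3). ∎

## B Proof of Lemma 3.2

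**(i)** Bounded moments follow from (3) with $\ell=d$ and $R=\mathrm{Id}$. Let $u'$ be obtained by resampling $G_A$, so that $\mathbb E(u-u')^2=2$. Convexity and Pinsker's inequality give
$$\tfrac12\mathbb E\,\mathrm{TV}(W_u,W_{u'})^2\le I_A\le\mathbb E\,\mathrm{KL}(W_u\|W_{u'})\le2L.$$
By (A3) and compactness,
$$c(t,a):=\min\{\mathrm{TV}(W_b,W_{b'}):|b|,|b'|\le a,\ |b-b'|\ge t\}>0.\tag{5}$$
By the Paley–Zygmund and Chebyshev inequalities, for a large constant $a$ the event $\{|u-u'|\ge1,\ |u|,|u'|\le a\}$ has probability bounded below. Hence $I_A\ge c$.

**(ii)** Let $\varphi=\sum_T\varphi_T$ be the Hoeffding decomposition in the variables $G_1,\dots,G_d$. The covariance of $\varphi(Z_{\mathbf x})$ and $\varphi(Z_{\mathbf x'})$ is the sum of $\mathbb E\varphi_T^2$ over the nonempty sets $T$ on which $\mathbf x$ and $\mathbf x'$ agree. Independent indices agree on a given such $T$ with probability at most $1/N$.

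**(iii)** Let $\bar u$ be the point of $\{j/k:|j|\le k^2\}$ nearest to $u$. Then $\mathbb E(u-\bar u)^2=O(k^{-2})$, so
$$I(u;v)-I(\bar u;v)\le\mathbb E\,\mathrm{KL}(W_u\|W_{\bar u})=O(k^{-2}).$$
Changing an output on an event of probability $O(1/k)$ changes its mutual information with $\bar u$ by $O(k^{-1}\log k)$. This follows by conditioning on the event, since $\bar u$ takes $O(k^2)$ values. In particular, we may couple $v$ with $\bar v\sim W_{\bar u}$ and pass between the two at this cost, before or after processing.

The channel $\bar u\mapsto\bar v$ has finitely many inputs. Take the densities of its output laws with respect to their sum. The mutual information is the integral of a uniformly continuous function of the input law and this vector of densities. Rounding the vector to a fine grid therefore loses at most $1/k$, for every input law.

Finally, replace the rounded value by a uniform one with probability $1/k$, and call the result $y$. For large $k$ we obtain $I(u;v\mid y)=I(u;v)-I(u;y)\le\theta$. The construction uses only a bound on $\mathbb Eu^4$. The functions $w_y$ are Lipschitz by Pinsker's inequality, and
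$$0\le I_A-\tilde I_A=I(G_A;v\mid y,G_{A^c})\le I(u;v\mid y).$$

**(iv)** Let $p_j$ be the mass of the $j$-th scalar cell. By (A2), $-\sum p_j\log p_j=(1+o(1))h$. Splitting according to whether $p_j\ge(2+|j|)^{-4}$ shows that $\sum p_j\log^2p_j=O(\log^2d)$. By Chebyshev's inequality, the log-mass per entry is within $d^{-1/2}$ of its mean with probability $1-o(1/d)$.

An entry and its redrawn copy satisfy $\mathbb Ezz^\circ\ge1-\Delta^2/2$. Hence $\mathbb Euu^\circ\ge(1-\Delta^2/2)^d$ and $\mathbb E(u-u^\circ)^2\le d\Delta^2$. ∎

## C Proof of Lemma 3.3

We first record three properties of the features. Let $k=|\lambda|\ge1$.

**(F1)** In orthonormal bases that depend only on the dimensions,
$$DM^{\otimes k}D=\bigoplus_{|\lambda|=k}F^\lambda(M)\otimes\mathrm{Id}_{\dim\lambda}$$
as a map between the ranges of the projections $D$. In particular, $\|F^\lambda(M)\|\le\|M\|^k$.

Indeed, a tuple of distinct indices is a set together with an ordering. The block of $DM^{\otimes k}D$ at two given sets is the sum defining $F^\lambda$, with the regular representation in place of $\rho_\lambda$. Decomposing that representation gives the claim.

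**(F2)** For a random slice, $\mathbb EF^\lambda(G_i)=0$ and $\mathbb E\,F^\lambda(G_i)\otimes F^\lambda(G_i)=(1+O(1/r))\,\omega\omega^T$.

The monomials in the definition are distinct and multilinear, so they are centered and uncorrelated. By Schur orthogonality, the entries of $F^\lambda(G_i)$ are uncorrelated, with variance $(k!/\dim\lambda)(r_ir_{i+1})^{-k/2}$. This equals $(1+O(1/r))(nn')^{-1/2}$, where $n\times n'$ is the shape of $F^\lambda(G_i)$.

**(F3)** For $r_i\times r_{i+1}$ matrices $M,M'$ of norm at most $C_0$,
$$\langle\hat F^\lambda(M),\hat F^\lambda(M')\rangle=\langle\hat M,\hat M'\rangle^k+O(1/r).$$

Let $\Pi_\lambda=\frac{\dim\lambda}{k!}\sum_\sigma\mathrm{Tr}\rho_\lambda(\sigma)\,\sigma$, where $\sigma$ permutes the tensor factors. By (F1),
$$\dim\lambda\cdot\langle F^\lambda(M),F^\lambda(M')\rangle=\mathrm{Tr}\big(\Pi_\lambda D(M^T)^{\otimes k}DM'^{\otimes k}D\big).$$
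Deleting the projections $D$ costs $O(r^{k-1})$, the order of the rank of $\mathrm{Id}-D$. Each non-identity $\sigma$ then contributes $O(r^{k-1})$, since it has at most $k-1$ cycles. The identity gives the main term.

*Proof of the lemma.* Condition on the slices outside $J$, and let $R$ be their product in cyclic order. In the notation of Appendix A, $\mathbb Es^2=1$. Put
$$c_k(s)=\mathbb E[f(sg)\mathrm{He}_k(g)]/k!,\qquad p_s=\sum_{k=0}^{k_0}c_k(s)\mathrm{He}_k.$$
Then $|c_k|\le1$. Parseval's identity for the derivative gives $\mathbb E(f(sg)-p_s(g))^2\le s^2\mathrm{Lip}(f)^2/k_0$. For a constant $s_0$, define
$$\psi_J=\mathbf 1_{\{0<s\le s_0\}}\sum_{k=1}^{k_0}c_k(s)\,u^{[k]}/s^k.$$

Since $|J|=o(r)$, equation (3) has two consequences, both uniform in $R$. First, $u/s$ converges to $g$ in distribution and in all moments. Second, expanding the square gives $\mathbb E_J(\mathrm{He}_k(u/s)-u^{[k]}/s^k)^2=o(1)$. Hence, for $0<s\le s_0$,
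$$\mathbb E_J\big(f(u)-c_0(s)-\psi_J\big)^2\le s_0^2\,\mathrm{Lip}(f)^2/k_0+o(1).$$
Because $\mathbb E_J\psi_J=0$, replacing $c_0(s)$ by $\mathbb E_Jf(u)$ can only reduce this error. The event $s>s_0$ contributes at most $s_0^{-2}$ to $\mathbb Ee_J^2$, and the event $s=0$ contributes nothing. Choose $s_0$ large and then $k_0$ large. The fourth-moment bound also follows from (3).

Finally, (F1) gives
$$u^{[k]}/s^k=\sum_{|\lambda|=k}\dim\lambda\cdot\mathrm{Tr}\Big(F^\lambda(G_\ell RG_1/s)\prod_{i\in J^\circ}F^\lambda(G_i)\Big).$$
Since $\|R/s\|=O(\sqrt r)$, this has the form (1) with the stated bound. ∎

## D Proof of Lemma 3.4

Replace the products over the windows, one at a time, by matrices $\Gamma_1,\dots,\Gamma_t$ with i.i.d. centered Gaussian entries of the same variance. By (3), the Wasserstein distance from $u/s$ to $g$ is uniformly $o(1)$. Each replacement therefore changes the conditional mean of $f$ by $o(1)s$, where $\mathbb Es^2=1$. So, up to $o(1)$ in $L^2$, the function $\mathbb E_Bf(u)$ equals
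$$\tilde f(R_1,\dots,R_t)=\mathbb E_\Gamma f\big(\mathrm{Tr}(\Gamma_1R_1\cdots\Gamma_tR_t)\big),$$
where $R_j$ is the product over the $j$-th gap.

Consider a short nonempty gap, say the first, of length $\ell$. Its existence forces $t\ge2$. Put $M=R_2\Gamma_3\cdots R_t$. Given everything except $\Gamma_1$, the trace is Gaussian, with variance proportional to $\|R_1\Gamma_2M\|_F^2$. By the rotation invariance of $\Gamma_2$, this variance has the law of $s_M^2\xi$, where
$$\xi=\sum_{a,b}\alpha_a\alpha'_bg_{ab}^2,\qquad\alpha'_b\ge0,\qquad\sum_b\alpha_b'=1.$$
Here the $g_{ab}$ are independent standard normals, $s_M$ and $\alpha'$ depend only on $M$, and the $\alpha_a$ are the eigenvalues of $R_1^TR_1/\mathbb E\|R_1\|_F^2$. With $t_1=\sum\alpha_a$ and $t_2=\sum\alpha_a^2$, the variable $\xi$ has conditional mean $t_1$ and variance at most $2t_2$.

Let $\varphi(\xi)=\mathbb E_gf(s_M\sqrt\xi\,g)$. Differentiating the Gaussian density bounds $\varphi'$ and $\varphi''$ on $[\frac12,\infty)$ by an absolute constant. Since also $|\varphi|\le1$,
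$$|\varphi(\xi)-\varphi(1)-\varphi'(1)(\xi-1)|\le C(\xi-1)^2\qquad(\xi\ge0).$$
Taking expectations, and using $|\tilde f|\le1$ when $|t_1-1|>1$, we find that $\tilde f$ is within $C(|t_1-1|+t_2)$ of a function that does not depend on $R_1$.

Now apply the expansion of Appendix A to $t_1^2$ and $t_2^2$, with a prescribed perfect matching at each end of the gap.

- For $t_1^2$ we have $q=4$, and the two end matchings agree. A sequence then has no defect or at least two. Since $\mathbb Et_1=1$, equation (4) gives $\mathbb E(t_1-1)^2=O(\ell^2/r^2)$.
- For $t_2^2$ we have $q=8$, and the join of the end matchings has two blocks. Every sequence has a defect, and a lone defect has weight at most $r^{-2}$. So $\mathbb Et_2^2=O(\ell^2/r^2)$.

Let $\ell_j$ be the lengths of the short gaps. The Efron–Stein inequality over these gaps gives
$$\mathbb E(\tilde f-\mathbb E_A\tilde f)^2\le C\sum_j\ell_j^2/r^2\le CK^{-1/2}d^2/r^2\le CK^{-1/2}.\qquad∎$$

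## E Proof of Lemma 3.5

An $n\times n'$ matrix with i.i.d. centered sub-Gaussian entries has norm $O(\sqrt n+\sqrt{n'}+t)$ except with probability $2e^{-t^2}$ (Vershynin 2018, Theorem 4.4.5). Together with Bernstein's inequality, this gives (G1) for all slices.

The average of $p$ i.i.d. $n\times n'$ matrices of bounded norm is within $t$ of its mean except with probability $(n+n')e^{-cpt^2}$ (Tropp 2012). Apply this after conditioning on $\|Z_i(x)\|\le C_0$, which moves the means in (F2) by $e^{-cr}$. Since $|S_i|\beta^2\ge c\log^3d$, condition (G2) follows. Lemma 3.2(iv) gives (G3).

**Step 1: spectral gap.** For a good core and a fixed $\lambda$, let $\Phi(b)=\mathrm{avg}\,F_xbF_x^T$, with either of the two averages in (G2). By (F3) and (G1), $\|\hat F_x\|_F^2=1+O(\beta^2)$ for every $x$. Hence $\langle\omega,\Phi\omega\rangle=1+O(\beta^2)$.

Let $\|a\|_F,\|b\|_F\le1$, and put $t=1-\langle a,\omega\rangle\langle b,\omega\rangle$. The components of $a$ and $b$ orthogonal to $\omega$ have squared norm at most $2t$. By (G2),
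$$\langle a,\Phi b\rangle\le1-t+C\beta^2+3\beta\sqrt{2t}\le1+C\beta^2-t/2.\tag{6}$$
In particular, suppose that $\langle a,\Phi b\rangle\ge1-\delta'$ with $\beta^2\le\delta'=o(1)$. Then $a$ and $b$ are both within $C\sqrt{\delta'}$ of $\omega$, or both within $C\sqrt{\delta'}$ of $-\omega$.

**Step 2: locked features agree up to rotations.** Let $F_x=F^\lambda(Z_i(x))$ and $F_x'=F^\mu(Z'_i(x))$, with associated maps $\Phi$ and $\Phi'$. Pad them with zeros to a common shape. Choose square matrices $U,V$ of unit Frobenius norm such that
$$\|T_i^{\lambda\mu}\|=\mathrm{avg}\,\langle U,F_xVF_x'^T\rangle.$$
Write $U=a^{1/2}O_1a'^{1/2}$, where $O_1$ is orthogonal, $a=(UU^T)^{1/2}$ and $a'=(U^TU)^{1/2}$. Write $V=b^{1/2}O_2b'^{1/2}$ in the same way. The matrices $a,b,a',b'$ have unit Frobenius norm and are supported on the unpadded coordinates. Then
$$\|T_i^{\lambda\mu}\|=\mathrm{avg}\,\big\langle O_1^Ta^{1/2}F_xb^{1/2}O_2,\ a'^{1/2}F'_xb'^{1/2}\big\rangle.$$
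The two arguments have mean squared norms $\langle a,\Phi b\rangle$ and $\langle a',\Phi'b'\rangle$. Cauchy–Schwarz and (6) give $\|T_i^{\lambda\mu}\|\le1+C\beta^2$.

Suppose now that $\|T_i^{\lambda\mu}\|>1-\delta$. Then both mean squared norms are $1+O(\delta)$, and the two arguments have mean squared distance $O(\delta)$. By Step 1, each of the positive semidefinite matrices $a,b,a',b'$ is within $C\sqrt\delta$ of $\omega$.

Let $n\times n'$ be the unpadded shape of $F_x$, and note that $n$ and $n'$ are comparable. Write $a^{1/2}=n^{-1/4}(\mathrm{Id}+X)$ and $b^{1/2}=n'^{-1/4}(\mathrm{Id}+X')$. For $t\ge0$, both $(\sqrt t-1)^2$ and $(\sqrt t-1)^4$ are at most $(t-1)^2$. So $\mathrm{Tr}X^2$ and $\mathrm{Tr}X^4$ are $O(\delta n)$, and the same holds for $X'$. Since $\|\hat F_x\|=O(n^{-1/2})$, Hölder's inequality gives
$$\|a^{1/2}F_xb^{1/2}-\hat F_x\|_F=\|X\hat F_x+\hat F_xX'+X\hat F_xX'\|_F\le C\sqrt\delta.$$
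The same argument applies to $F'_x$. Therefore
$$\mathrm{avg}\,\|O_1^T\hat F_xO_2-\hat F_x'\|_F^2\le C\delta.\tag{7}$$

**Step 3: a few slices determine the rest.** Let $Z_i'$ and $Z_i''$ be good cores that agree on $S_i$ and are both locked to $Z_i$ through the same pair $(\lambda,\mu)$. By (7), there are orthogonal matrices $Q_1,Q_2$ with
$$\mathrm{avg}\,\|\hat F''_x-Q_1\hat F_x'Q_2^T\|_F^2\le C\delta.\tag{8}$$
Restricting the average to $S_i$, where $F''_x=F'_x$, costs a factor of at most $\log d$. Thus
$$\mathrm{avg}_{S_i}\langle\hat F'_x,Q_1\hat F_x'Q_2^T\rangle\ge1-C\delta\log d.$$

Let $n\times n'$ now be the unpadded shape of $F_x'$, and let $\bar Q_1,\bar Q_2$ be the corresponding corners of $Q_1,Q_2$. The left side equals $\langle\bar Q_1/\sqrt n,\ \Phi'(\bar Q_2/\sqrt{n'})\rangle$, with $\Phi'$ averaged over $S_i$. By Step 1, both $\bar Q_1/\sqrt n$ and $\bar Q_2/\sqrt{n'}$ are within $C\sqrt{\delta\log d}$ of $\pm\omega$, with the same sign. The corners are contractions and $\|\hat F_x'\|=O(n^{-1/2})$. Restricting (8) to the unpadded coordinates therefore gives
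$$\mathrm{avg}\,\|\hat F_x''-\hat F_x'\|_F^2\le C\delta\log d.$$

Put $t_x=\langle\hat Z_i'(x),\hat Z_i''(x)\rangle$. By (F3), $\mathrm{avg}\,t_x^{|\mu|}\ge1-C\delta\log d$. By (G1), $t_x^{|\mu|}\le|t_x|+C\beta^2$. Hence
$$\mathrm{avg}\,\min_\pm\|\hat Z_i'(x)\pm\hat Z_i''(x)\|_F^2\le C\delta\log d.\tag{9}$$

**Step 4: counting.** Fix $(\lambda,\mu)$ and the slices of $Z_i'$ in $S_i$. Let $p$ be the number of remaining entries. By (9), the standardized entries of all good locked completions lie in at most $2^{N_i}$ Euclidean balls of radius $\rho\sqrt p$, where $\rho^2=C\delta\log d$.

If $\gamma>0$, a volume bound shows that each ball meets at most $(C+C\rho/\Delta)^p=e^{O(P_i\log\log d)}$ cells. If $\pi$ has finite support, two support points in a ball differ in $O(\rho^2p)$ coordinates, so the ball contains $e^{o(P_i)}$ such points. In both cases, $e^{o(hP_i)}$ cells are involved. By (G3), each cell that contains a good completion has mass at most $e^{-(1-o(1))hP_i}$.

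Integrating over the slices in $S_i$, and summing over the boundedly many pairs $(\lambda,\mu)$, completes the proof. ∎

## F Proofs of Lemmas 3.6 and 3.7

*Proof of Lemma 3.6.* Apply Lemma 3.3 to each function $w=w_y$, with a small $\eta$ and a common $k_0$. For $B=J_1\cup\dots\cup J_t$, define
$$\mathcal M_j\varphi=\frac{\mathbb E_{J_1\cup\dots\cup J_{j-1}}\varphi}{\mathbb E_Bw},\qquad\phi_j=\mathcal M_j(w-\mathbb E_{J_j}w).$$
Telescoping gives $\Theta_B=1+\sum_j\phi_j$, and $|\phi_j|\le1/w_*$. The operator $\mathcal M_j$ has norm at most $1/w_*$ on every $L^p$. It does not involve the slices in $J_j$, so $\mathcal M_j\psi_{J_j}$ again has the form (1), with matrices $U'_\mu$.

Let $\mathcal G$ consist of the rings with good cores such that, for all $y,B,j$,
$$\mathbb E_{\mathbf x}e_{J_j}(Z_{\mathbf x})^2\le2\eta^2,\qquad\mathbb E_{\mathbf x}(\mathcal M_je_{J_j})(Z_{\mathbf x})^2\le2\eta^2/w_*^2.$$
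There are $O(\log^Kd)$ such conditions. By Lemma 3.2(ii) and the fourth-moment bound, each fails with probability $O(1/N)$. So $\mathcal G$ has probability $1-o(1)$.

Let $Z,Z'\in\mathcal G$. By Cauchy–Schwarz, dropping the two remainders changes $\mathbb E_{\mathbf x}[w(u_{\mathbf x})\phi_j(Z'_{\mathbf x})]$ by at most $5\eta/w_*$. Since the coordinates of $\mathbf x$ are independent, what remains is
$$\sum_{0\le|\lambda|\le k_0}\ \sum_{1\le|\mu|\le k_0}\mathrm{Tr}\Big(\mathbb E_{\mathbf x}\big[U_\lambda(Z_{\mathbf x})\otimes U'_\mu(Z'_{\mathbf x})\big]\prod_{i\in J_j^\circ}T_i^{\lambda\mu}\Big),$$
where $U_\emptyset=\mathbb E_{J_j}w$.

The dimensions and the norm of the first factor are $d^{O(1)}$. For $\lambda=\emptyset$, every transfer matrix has norm at most $\beta$ by (G2). For the other $\lambda$, the window is free and (2) applies. So the sum is $o(1)$. Now sum over $j$ and $y$, use $\sum_yw_y=1$, and take $\eta\le\theta w_*/(10K|\mathcal Y|)$. ∎

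*Proof of Lemma 3.7.* For $B\subseteq A$ as in Lemma 3.4, bounding KL divergence by $\chi^2$ divergence gives
$$\tilde I_A-\tilde I_B\le w_*^{-1}\sum_y\mathbb E\big(\mathbb E_Bw_y(u)-\mathbb E_Aw_y(u)\big)^2.$$
Choose $K$ so large that this is at most $\theta$ for large $d$, and that any $2\sqrt K$ arcs carry at most $\theta P$ parameters. Then take $k_0$ and $\mathcal G$ from Lemma 3.6.

Draw $\lceil e^{(1+\theta)hP}\rceil$ independent candidates from the prior, and convert each $v_j$ to $y_j$. Keep a candidate $Z'$ if $Z'\in\mathcal G$ and
$$\frac1m\sum_{j\le m}\log\Theta_B(y_j,Z'_{\mathbf x^j})\ge\tilde I_B-\theta\quad\text{for every admissible }B.\tag{10}$$

*A nearby candidate is kept.* Extend the candidates to an infinite sequence, and let $Z^\circ$ be the first one in the cell of $Z$. It is a redraw of $Z$ within that cell, so its marginal law is the prior. By Lemma 3.2(iv), with probability $1-o(1)$ it is among the original candidates and $\mathbb E_{\mathbf x}(u_{\mathbf x}-u_{\mathbf x}^\circ)^2=o(1)$.

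The quantity $\mathbb E_{\mathbf x}\sum_yw_y(u^\circ_{\mathbf x})\log\Theta_B(y,Z^\circ_{\mathbf x})$ has mean $\tilde I_B$ and variance $O(1/N)$. Replacing $u^\circ_{\mathbf x}$ by $u_{\mathbf x}$ in the factor $w_y$ changes it by $o(1)$, uniformly in $B$. The summands in (10) are bounded. Hoeffding's inequality and a union bound over the $O(\log^Kd)$ sets $B$ now show that $Z^\circ$ is kept with probability $1-o(1)$.

*The list is short.* Fix $Z,Z'\in\mathcal G$. Let $A'$ be the union of the arcs that contain a free window. Form $B$ from one free window in each of these arcs, and form $A$ as in Lemma 3.4. If $B$ is empty, take $A$ empty.

There are at most $\sqrt K$ long gaps, and each meets at most two arcs of $A'$. Hence $P_{A'}\le P_A+\theta P$. Also $\tilde I_B\ge I_A-2\theta$. By Lemma 3.6 and Markov's inequality, $Z'$ passes (10) with probability at most
$$(1+\theta)^me^{-m(\tilde I_B-\theta)}\le e^{-mI_A+4\theta m}\le e^{\Psi(m)-hP_{A'}+\theta hP+4\theta m}.$$

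Outside $A'$, all but $o(d)$ sites are locked. By Lemma 3.5 and the independence of the cores, the rings $Z'\in\mathcal G$ with a given $A'$ have prior mass at most $2^de^{-h(P-P_{A'})+o(hP)}$.

Multiply these two bounds by the number of candidates, and sum over the $2^K$ choices of $A'$. The expected list size is at most $\exp(\Psi(m)+2\theta hP+4\theta m+o(hP))$. Markov's inequality gives (i). ∎

## G Proof of Theorem 3.1

Lemma 3.2(i) shows that $m^*$ is of order $hP$.

**Part (a).** Write $[\,\cdot\,]$ for cells. The observations are independent given $Z$, so for every $A$,
$$I(Z;\mathcal V_m)\le H([Z_{A^c}])+m\,I(G;v\mid[G_{A^c}]).$$
The first term is $(1+o(1))hP_{A^c}$. For the second,
$$I(G;v\mid[G_{A^c}])=I_A+I(G_{A^c};v\mid[G_{A^c}])\le I_A+I(G_{A^c};v\mid[G_{A^c}],G_A)\le I_A+L/\log d.$$
The first inequality uses the independence of $G_A$ and $G_{A^c}$. The second uses convexity, (A3) and Lemma 3.2(iv). This proves the upper bound, and it settles the case $m=o(hP)$.

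By passing to subsequences, we may now assume that $m$ is of order $hP$. Let $M$ be the size bound in Lemma 3.7. Consider the event that the list has at most $M$ members, that it meets the cell of $Z$, and that this cell has mass at most $e^{-(1-o(1))hP}$. The event has probability $1-o(1)$. If $Z$ is replaced by a copy independent of the list, its probability is at most $Me^{-(1-o(1))hP}$. Data processing gives
$$I(Z;\mathcal V_m)\ge hP-\Psi(m)-3\theta hP-4\theta m-o(hP).$$
Let $\theta\to0$, and note that $hP-\Psi(m)$ is the stated minimum.

**Part (b).** By monotonicity, take $m=\lfloor(1-\varepsilon)m^*\rfloor$. Let $A$ attain the maximum that defines $m^*$. Then $P_A\ge cP$ and $mI_A\le(1-\varepsilon)hP_A$.

Let $Z'$ be a sample from the posterior given $(\mathcal V_m,Z_{A^c})$. Its marginal law is the prior. Extra information can only lower the error, so
$$1-\mathrm{MMSE}(m)\le\mathbb E[u_{\mathbf x}u'_{\mathbf x}].$$
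Take $k_0=1$. Let $\mathcal E$ be the event that all cores of $Z$ and $Z'$ are good and that fewer than $d/\log^3d$ sites are unlocked. We claim that $\mathbb P(\mathcal E)\to0$.

Adjoin the variables $y_j$ of Lemma 3.2(iii), for a small $\theta$. Define a reference law $\mathbb Q$ in which $Z$ and the indices have their true law, and:

- $y_j$ has probabilities $(\mathbb E_Aw_y)(Z_{\mathbf x^j})$;
- $v_j$ follows the single-entry law of $v$ given $y=y_j$;
- $Z'$ is generated from $(\mathcal V_m,Z_{A^c})$ by the same kernel as before.

Under $\mathbb Q$, the ring $Z'$ is independent of $Z_A$. Lemma 3.5, with the roles of the two cores exchanged, gives $\mathbb Q(\mathcal E)\le2^de^{-hP_A+o(hP)}$. Moreover,
$$\log\frac{d\mathbb P}{d\mathbb Q}=\sum_j\log\Theta_A(y_j,Z_{\mathbf x^j})+\sum_j\imath_j,$$
where $\imath_j$ is the information density of $u_{\mathbf x^j}$ and $v_j$ given $y_j$.

By Lemma 3.2(ii) and Hoeffding's inequality, the first sum is at most $m(I_A+o(1))$ with $\mathbb P$-probability $1-o(1)$. Each $\imath_j$ has mean at most $\theta$. The mean of the negative part of a log-likelihood ratio is at most the total variation distance. Pinsker's inequality therefore gives $\mathbb E\,\imath_j^+\le\theta+\sqrt\theta$.

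By Markov's inequality, $\log(d\mathbb P/d\mathbb Q)\le(1-\varepsilon/2)hP_A$ except with probability $C\sqrt\theta/\varepsilon+o(1)$, where $C$ does not depend on $\theta$. Thus
$$\mathbb P(\mathcal E)\le e^{(1-\varepsilon/2)hP_A}\mathbb Q(\mathcal E)+C\sqrt\theta/\varepsilon+o(1).$$
The first term tends to 0 and $\theta$ is arbitrary, which proves the claim.

By (2), it follows that $\mathbb E_{\mathbf x}u_{\mathbf x}u_{\mathbf x}'=\mathrm{Tr}\prod_iT_i^{(1)(1)}\to0$ in probability. Bounded fourth moments then give $\mathbb E[u_{\mathbf x}u'_{\mathbf x}]\to0$.

**Part (c).** Apply Lemma 3.7 to the first $\lceil m^*\rceil$ samples. Since $\Psi=0$, the list has at most $e^{C\theta hP}$ members with probability $1-o(1)$. Discard those with $\mathbb E_{\mathbf x}u_{\mathbf x}'^4>\mathbb Eu^4+1$. By Lemma 3.2(i) and (ii), $Z^\circ$ survives with probability $1-o(1)$.

We use the minimum-distance estimate (Devroye and Lugosi 2001, Chapter 6). Given $n$ i.i.d. samples and $M$ candidate laws, with probability $1-\alpha$ it selects a law whose total variation error is at most three times the smallest possible, plus $C\sqrt{\log(M/\alpha)/n}$.

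Apply it to the remaining samples and the laws of $(\mathbf x,v)$ under the listed rings. Let $\tilde u$ be the selected tensor, or zero if the list is empty. Then
$$\mathbb E\,\mathrm{TV}(W_{u_{\mathbf x}},W_{\tilde u_{\mathbf x}})\le C\sqrt{\theta/\varepsilon}+o(1).$$
By (5) and the bounded fourth moments, for all $t,a>0$,
$$\mathrm{MMSE}(m)\le t^2+C\,\mathbb P(|u_{\mathbf x}-\tilde u_{\mathbf x}|\ge t)^{1/2}\le t^2+C\Big(a^{-4}+\frac{\sqrt{\theta/\varepsilon}+o(1)}{c(t,a)}\Big)^{1/2}.$$
Let $d\to\infty$, then $\theta\to0$, then $a\to\infty$ and $t\to0$. This proves that $\mathrm{MMSE}(m)\to0$.

A posterior sample has $\mathbb E(u_{\mathbf x}-u'_{\mathbf x})^2=2\,\mathrm{MMSE}(m)$, so $\mathbb E_{\mathbf x}u_{\mathbf x}u'_{\mathbf x}\to1$ in probability. By (2) with $k_0=1$, all but $o(d)$ sites are locked with probability $1-o(1)$. At those sites, (7) is the stated recovery bound. ∎

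## H Proofs for Section 4

*Proof of Corollary 4.1.* The chain rule and the independence of the slices give
$$I_A\ge\sum_{i\in A}I(G_i;v\mid G_1,\dots,G_{i-1}).$$
The left side is invariant under cyclic shifts of $A$. Averaging over the shifts gives $I_A\ge(|A|/d)\,I(u;v)$, which yields both formulas.

If $d/r\to0$, then (3) shows that $u$ converges to $g$ in distribution. The mutual information $I(u;v)$ is weakly continuous on input laws with bounded fourth moment. Indeed, Lemma 3.2(iii) approximates it uniformly by that of a finite Lipschitz channel. This proves (i).

For (ii), expand $\mathbb Eu^4$ around the ring as in Appendix A. The sequences made of the three perfect matchings contribute
$$\mathrm{Tr}\big[\big((1-\tfrac1r)\mathrm{Id}_3+\tfrac1r\mathbf 1\mathbf 1^T\big)^d\big]=(1+\tfrac2r)^d+2(1-\tfrac1r)^d.$$
A block of size four at a given site forces defects at both adjacent bonds, so the other sequences contribute $O(d/r^2)$. This gives the limit of $\mathbb Eu^4$.

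All moments are bounded, so every subsequential limit of $u$ has variance 1 and is not Gaussian. Under additive Gaussian noise, the Gaussian law is the unique centered unit-variance input that maximizes the mutual information. Weak continuity now gives the strict inequality. ∎

*Proof of Proposition 4.2.* Let $A$ be an interval of $\lfloor d/2\rfloor$ sites, and put $s^2=\mathbb E[u^2\mid G_{A^c}]$. The preceding computation, with a fixed matching at both ends of $A^c$, gives
$$\mathbb Es^4\to\tfrac13(e^\tau+2e^{-\tau/2})>1.$$
Hence $\mathrm{Cov}(s^2,v^2)=\mathrm{Var}(s^2)\ge c$. Both variables have bounded moments, so Pinsker's inequality gives $I(u;v)-I_A=I(G_{A^c};v)\ge c'$. The constant $c'$ does not depend on the mode sizes. Take the mode sizes on $A$ to be a large constant multiple of those on $A^c$, so that $P_A/P$ is close to 1. ∎

*Proof of Proposition 4.3.* Let $\mathbf s\in\{0,1\}^d$ be the secret. Draw $Z^0$ from the prior, and define $Z_i(x)=(-1)^{s_ix}Z_i^0(x)$. By symmetry, $Z$ also follows the prior, and $u_{\mathbf x}=(-1)^{\mathbf s\cdot\mathbf x}u^0_{\mathbf x}$.

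Given a noisy parity $(\mathbf a,b)$, draw $\mathbf x$ uniformly subject to $\mathbf x\equiv\mathbf a\pmod 2$, and output $v=(-1)^bu^0_{\mathbf x}+g$. This simulates one sample without knowledge of $\mathbf s$.

A predictor $\tilde u$ with error at most $1-c$ has $\mathbb E\tilde u_{\mathbf x}u_{\mathbf x}\ge c/2$ and $\mathbb E\tilde u_{\mathbf x}^2\le4$. So the computable function $\tilde u_{\mathbf x}u^0_{\mathbf x}$ is bounded in $L^{4/3}$ and has constant correlation with $(-1)^{\mathbf s\cdot\mathbf x}$. Truncating it at a large constant preserves a constant correlation. The algorithm of Goldreich and Levin (1989) lists, in polynomial time, all parities that have constant correlation with a bounded function given by queries. With constant probability the list contains $\mathbf s$, and further noisy parities identify it. ∎
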